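# Coordination through Meaning Negotiation without Uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agostini proved that, in his first-order paradigm of meaning negotiation, one computable agent coordinates with every member of a uniformly computable collection of self-centered agents. We replace uniformity by a necessary and sufficient condition, for collections specified by their agents' backgrounds. Throughout, a computable agent takes its worlds from a uniformly computable list. The condition is that computable $\Sigma_2$ sentences select, in each world, a finitely satisfiable quantifier-free type from a computable list. We then determine when uniformity can be dropped outright. One computable agent coordinates with *all* computable self-centered agents if and only if the vocabulary is finite and either has no function symbols or consists of one unary function symbol and constants. In these cases the other agents need not even be computable. For every other computable vocabulary, an oracle makes such coordination possible exactly when it is high or computes a completion of Peano arithmetic.

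## 1 Introduction

Two agents may share a language and interpret it differently. In the paradigm of [Ago02], each agent has a private class of structures, its *background*, and the two exchange literals forever. They *m-coordinate* if each eventually describes a world of its own background, and every finite part of that description makes sense in the background of the other. An agent is *self-centered* if it describes one of its own worlds whatever it hears. The main result of that paper [Ago02, Theorem (17)] says that every uniformly computable collection of computable self-centered agents is *tractable*: a single computable agent m-coordinates with all its members.

Uniformity supplies the coordinator with a list of all the worlds it may meet. It is natural to ask what can be done without such a list. We answer this question for every computable vocabulary, taking a computable background to be a uniformly computable list of structures.

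First, we characterize the families of backgrounds for which the collection of all self-centered agents based on them is tractable (Theorem (7)). For such a family, the coordinator can be made to succeed with any agent based on it, computable or not, that eventually describes one of its own worlds in the actual play. This last requirement is part of the definition of success. We give parallel characterizations for two stronger criteria of success (Theorem (9)). Agostini's theorem follows as a special case.

Second, we show that the collection of all computable self-centered agents is tractable exactly for the finite vocabularies that have no function symbols, or that consist of one unary function symbol and constants (Theorem (15)). For these vocabularies, one computable agent coordinates with all self-centered agents. For the others, we determine the oracles that make up for the lack of uniformity (Theorem (18)).

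Section 2 gives an informal illustration, and Section 3 fixes the paradigm. Section 4 contains the characterizations and Section 5 the classification of vocabularies. Section 6 discusses earlier work, and Section 7 concludes.

## 2 A Game with Three Worlds

Call the coordinator the seeker and its partner the source. Let the vocabulary be a single binary predicate $R$, and let the source describe any countable structure at all.

The seeker holds three worlds: a point with a loop, a point without one, and a structure $\mathcal U$ into which every countable structure embeds. It waits to hear whether $R(v_0,v_0)$ holds, and then describes the corresponding point. What the source says is true somewhere in $\mathcal U$, and what the seeker says is true somewhere in the source's world. Thus three worlds are enough to coordinate with sources that hold continuum many.

Now let the vocabulary consist of unary predicates $P_0,P_1,\ldots$. A single point can encode any set of numbers, and a seeker facing a one-point world must reproduce that set. No computable list of worlds is long enough, even for computable sources.

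In both games the seeker has to find the description of one element that the source will accept. We shall see that this is all it ever has to do.

## 3 The Paradigm

We recall the definitions of [Ago02] and add some terminology.

**Note on Notation.** $N$ is the set of natural numbers. For a sequence $\zeta$, we write $\zeta|_n$ for its first $n$ entries. The *tail of $\zeta$ from $t$* is $\zeta_t,\zeta_{t+1},\ldots$, where $t=0$ is allowed.¹

### 3.1 Diagrams and types

Fix a computable vocabulary $\mathcal L$, with equality $\doteq$ and variables $v_0,v_1,\ldots$. Relation and function symbols have positive arity, and constants are counted separately. Structures, also called worlds, are countable and nonempty. Classes of structures are taken, and counted, up to isomorphism. $SEQ$ is the set of finite sequences of literals. Satisfiability of quantifier-free formulas is decidable [NO80].

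A *diagram* of $\mathcal A$ is the set of literals true under some assignment of the variables *onto* $\mathcal A$. An *environment* for $\mathcal A$ is an infinite sequence whose range is a diagram of $\mathcal A$. A set of literals is *finitely satisfiable in* a class $\mathbf A$ if each of its finite subsets is satisfiable in some member of $\mathbf A$.

A set $\Gamma$ of literals is *complete* if it is satisfiable and contains each atomic formula or its negation. Its term structure $\mathcal M(\Gamma)$ consists of the terms modulo the equations of $\Gamma$. Letting $v_i$ name the $i$th term gives a diagram of $\mathcal M(\Gamma)$ that is computable uniformly from $\Gamma$. If $\Gamma$ is a diagram of $\mathcal A$, then $\mathcal M(\Gamma)\cong\mathcal A$.

A *type* is defined like a complete set, using only literals with no variable other than $v_0$. A type $p$ has a term structure $\mathcal C(p)$, with a *standard diagram* obtained in the same way. If $p$ is realized in $\mathcal A$, then $\mathcal C(p)$ embeds in $\mathcal A$. If $p$ is finitely satisfiable in $\mathbf A$, then so is the standard diagram, because substituting the $i$th term for $v_i$ turns a finite part of it into a finite part of $p$.

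### 3.2 Basic components

An *agent* is a pair $\langle\Psi,\mathbf A\rangle$. Its *ability* $\Psi$ maps $SEQ$ to literals, and its *background* $\mathbf A$ is a nonempty class of structures. In the *play* between $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$, the *response sequences* are given by
$$\overline\Psi_n=\Psi(\overline\Phi|_n),\qquad \overline\Phi_n=\Phi(\overline\Psi|_n).$$

(1) DEFINITION: An agent *settles* in a play if some tail of its response sequence is an environment for a world in its background. Suppose both agents settle. Then they

- a. *m-coordinate* if the diagram on which each settles is finitely satisfiable in the other's background;
- b. *ef-coordinate* if each of these diagrams is satisfiable in one member of the other's background;
- c. *eq-coordinate* if the two diagrams are equal.

The diagram on which an agent settles is unique, since no complete set properly contains another. The first two criteria are those of [Ago02], and the third is full agreement. Clearly c implies b, and b implies a. Criterion b says that each agent's world embeds in a world of the other.

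(2) DEFINITION: A class of structures is *computable* if its members are given by a sequence of uniformly decidable diagrams. An agent is *computable* if its ability and its background are. A collection of agents is *uniformly computable* if programs for the $i$th ability and the $i$th background can be computed from $i$.

The phrase "computable class" is left undefined in [Ago02]. Under our reading, the union of backgrounds used there by the coordinator is again computable. Our lower bounds for computable agents refer to this reading. A computable ability may be partial, in which case success requires all moves of the play to be defined. Note that the types realized in a computable class form a *computable list*, that is, a uniformly decidable sequence.

(3) DEFINITION: Let $\gamma$ be one of $m$, $ef$, $eq$, and let $\mathfrak A$ be a nonempty family of backgrounds.

1. An agent is *self-centered* if, against every total ability, its whole response sequence is an environment for a world in its background.
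2. A collection of agents is *$\gamma_c$-tractable* if some computable agent $\gamma$-coordinates with all its members.
3. $\Sigma(\mathfrak A)$ is the collection of self-centered agents whose background belongs to $\mathfrak A$, and $\Sigma_c(\mathfrak A)$ consists of its computable members. A *world of* $\mathfrak A$ is a member of some $\mathbf A\in\mathfrak A$.
4. An agent with a total ability is *$\gamma$-universal for* $\mathfrak A$ if it $\gamma$-coordinates with every agent that has its background in $\mathfrak A$ and settles in the play between the two.

Two kinds of ability will recur. The *echo* opens with $v_0\doteq v_0$ and then repeats its partner's last move. For an environment $e$, the ability $\Psi_e(\sigma)=e_{|\sigma|}$ recites $e$. If $e$ is for a member of $\mathbf A$, then $\langle\Psi_e,\mathbf A\rangle$ is self-centered.

For $\sigma\in SEQ$, let $s(\sigma)$ be the least $s\le|\sigma|$ such that $\{\sigma_i: s\le i<|\sigma|\}$ is satisfiable. The function $s$ is computable.

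(4) LEMMA: Suppose the tail of $\zeta$ from $t$ is an environment with range $D$. Then $s(\zeta|_n)$ is nondecreasing in $n$ and at most $t$. The tail of $\zeta$ from its limiting value also has range $D$.

*Proof:* The first assertion holds because subsets of satisfiable sets are satisfiable. The tail from the limit is finitely satisfiable and includes $D$. It includes nothing else, since a literal outside $D$ contradicts a member of $D$. ■

One might hope to weaken self-centeredness to "settles whenever its partner does." This fails even for uniformly computable collections.

(5) *Example:* Let $\mathcal L$ be one unary predicate $P$. For $b\in\{0,1\}$, let $\mathcal O_b$ be a point at which $P$ has truth value $b$. Let $e^b$ be a computable environment for $\mathcal O_b$ in which every literal recurs infinitely often. Let $b(\sigma)$ be the truth value last asserted for $P(v_0)$ in $\sigma$, or $0$ if there is none.

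Put $\Psi(\sigma)=e^{1-b(\sigma)}_{|\sigma|}$, with background $\{\mathcal O_0,\mathcal O_1\}$. Let $\Psi_{t,b}$, with background $\{\mathcal O_b\}$, follow $\Psi$ when $|\sigma|<t$ and recite $e^b$ afterwards. Each of these agents settles whenever its partner does.

Suppose $\Phi$ m-coordinates with $\Psi$. Then $b(\overline\Phi|_n)$ has a constant value $b$ from some time $t$ on. The play of $\Phi$ against $\Psi_{t,1-b}$ is the same play, and the diagram on which $\Phi$ settles is not finitely satisfiable in $\mathcal O_{1-b}$. So no agent m-coordinates with the whole collection.

## 4 Competence of Computable Agents

By a *$\Sigma_2$ sentence* we mean one of the form
$$\exists\bar x\ \bigwedge_n\ \forall\bar y_n\ \varphi_n(\bar x,\bar y_n),$$
where the $\varphi_n$ are quantifier-free and the conjunction is computably enumerable. An example is $\exists v_0\bigwedge p$, for a decidable type $p$. In a computable sequence of such sentences, the conjunctions are enumerated uniformly.

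(6) DEFINITION: A *certificate* for $\mathfrak A$ is a computable sequence $(\theta_j,p_j)_{j\in N}$, where the $\theta_j$ are $\Sigma_2$ sentences and the $p_j$ form a computable list of types, such that:

- a. every world of $\mathfrak A$ satisfies some $\theta_j$;
- b. if $\mathcal A\in\mathbf A\in\mathfrak A$ and $\mathcal A\models\theta_j$, then $p_j$ is finitely satisfiable in $\mathbf A$.

Informally, $\theta_j$ is evidence that the source will accept $p_j$.

(7) THEOREM: For every nonempty family $\mathfrak A$ of backgrounds, the following are equivalent.

1. $\Sigma(\mathfrak A)$ is $m_c$-tractable.
2. Some computable agent is m-universal for $\mathfrak A$.
3. $\mathfrak A$ has a certificate.

If each member of $\mathfrak A$ is a computable class, these are also equivalent to:

4. $\Sigma_c(\mathfrak A)$ is $m_c$-tractable.

Neither $\mathfrak A$ nor its union is assumed to be computable, or even countable. Before the proof, we construct the seeker's ability.

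(8) LEMMA: Let $(\theta_j,p_j)_{j\in N}$ be a computable sequence of $\Sigma_2$ sentences and types. There is a total computable $\Phi$ with the following property. Suppose a tail of the opposing sequence is an environment for a structure $\mathcal A$ that satisfies at least one $\theta_j$. Then, for some $j$ with $\mathcal A\models\theta_j$, a tail of $\overline\Phi$ lists the standard diagram of $\mathcal C(p_j)$.

*Proof:* A *candidate* is a pair $(j,\bar u)$, where $\bar u$ is a tuple of variables as long as the existential prefix of $\theta_j$. List the candidates effectively. The *instances* of $(j,\bar u)$ are the formulas $\varphi_n(\bar u,\bar w)$, where $\varphi_n$ comes from $\theta_j$ and $\bar w$ is any tuple of variables of the right length. They can be enumerated uniformly.

Put $\Gamma_\sigma=\{\sigma_i:s(\sigma)\le i<|\sigma|\}$. Say that $\sigma$ *refutes* a candidate if one of its instances enumerated within $|\sigma|$ steps is inconsistent with $\Gamma_\sigma$. Among the first $|\sigma|$ candidates, take the first that $\sigma$ does not refute, and let $j(\sigma)$ be its first component. If there is none, let $j(\sigma)=0$. Let $e^j$ list the standard diagram of $\mathcal C(p_j)$, uniformly in $j$, with every literal recurring infinitely often. Define
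$$\Phi(\sigma)=e^{j(\sigma)}_{|\sigma|}.$$

Let a tail of $\zeta$ list the diagram $D$ of $\mathcal A$ under an onto assignment $h$. By Lemma (4), from some point on the sets $\Gamma_{\zeta|_n}$ increase to $D$. Call $(j,\bar u)$ *true* if $h(\bar u)$ witnesses $\theta_j$ in $\mathcal A$. A true candidate exists, and none is refuted after that point. Every other candidate has an instance false under $h$, since $h$ is onto, so it is refuted by all sufficiently long $\zeta|_n$.

Hence $j(\zeta|_n)$ converges to the first component $j$ of the first true candidate. A tail of $\overline\Phi$ is then a tail of $e^j$. ■

For the converse direction we watch only what a successful seeker says about $v_0$. We show that every world contains a finite configuration after which these statements cannot leave one fixed type. A $\Sigma_2$ sentence expresses the existence of that configuration.

*Proof of Theorem (7):* Plainly 2 implies 1, and 1 implies 4.

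*3 implies 2.* Let $\mathbf F$ be the class of finite structures in which all but finitely many symbols are trivial. Here a trivial relation is empty, and a trivial function or constant takes a fixed base point as its value. The class $\mathbf F$ is computable.

Every satisfiable finite set of literals is satisfiable in $\mathbf F$. Indeed, start from a model and keep only the values of the subterms that occur. Redirect to a base point any function value that leaves this set, and make the unused symbols trivial.

Given a certificate, take $\Phi$ from Lemma (8), with the computable background $\mathbf F\cup\{\mathcal C(p_j):j\in N\}$. Suppose its partner settles on $\mathcal A\in\mathbf A\in\mathfrak A$. The partner's diagram is finitely satisfiable in $\mathbf F$. By (6)a and the lemma, $\Phi$ settles on the standard diagram of some $\mathcal C(p_j)$ with $\mathcal A\models\theta_j$. By (6)b, this diagram is finitely satisfiable in $\mathbf A$. So the two agents m-coordinate.

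*1 implies 3, and 4 implies 3 when the members of $\mathfrak A$ are computable.* We treat the two cases together. Let the computable agent $\langle\Phi,\mathbf B\rangle$ witness tractability, and let $(q_k)$ be a computable list of the types realized in $\mathbf B$. In the first case call every environment *admissible*. In the second, call only the computable ones admissible. Playing $\Phi$ against $\langle\Psi_e,\mathbf A\rangle$ gives:

> $(*)$ If $e$ is an admissible environment for a member of $\mathbf A\in\mathfrak A$, then all $\Phi(e|_n)$ are defined. A tail of this sequence is an environment for a member of $\mathbf B$, and it is finitely satisfiable in $\mathbf A$.

Whenever $\Phi$ is defined on all initial segments of $\sigma$, put
$$t(\sigma)=s\big(\langle\Phi(\sigma|_0),\ldots,\Phi(\sigma|_{|\sigma|})\rangle\big).$$
Say that an extension $\tau\supseteq\sigma$ *excludes $k$ over $\sigma$* if there is $l$, with $t(\sigma)\le l\le|\tau|$, such that $\Phi(\tau|_l)$ is defined, has no variable other than $v_0$, and is not in $q_k$. This relation is computably enumerable.

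Consider the triples $(\sigma,n,k)$ such that $t(\sigma)$ is defined and the variables of $\sigma$ are among $v_0,\ldots,v_n$. They form a nonempty computably enumerable set. To each of them attach the type $q_k$ and the sentence
$$\theta_{\sigma,n,k}=\exists v_0\ldots v_n\Big(\bigwedge\sigma\ \wedge\bigwedge_{\tau\text{ excludes }k\text{ over }\sigma}\forall\bar y_\tau\,\neg\bigwedge\tau\Big),$$
where $\bar y_\tau$ lists the remaining variables of $\tau$. We claim that these pairs form a certificate.

Fix $\mathcal A\in\mathbf A\in\mathfrak A$ and a diagram $D$ of $\mathcal A$, computable in the second case. A *position* is a pair $(\sigma,a)$, where $a$ assigns elements of $\mathcal A$ to an initial segment $v_0,\ldots,v_n$ of the variables, this segment includes the variables of $\sigma$, and $\mathcal A\models\sigma[a]$. Naming elements as in $D$, we can recognize positions computably in $D$. Every position extends to an onto assignment and a corresponding environment, both computable in $D$. That environment is admissible, so $t(\sigma)$ is defined by $(*)$.

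*Condition (6)b.* Let $a$ witness $\theta_{\sigma,n,k}$ in $\mathcal A$, and extend $(\sigma,a)$ to an admissible environment $e$. Every initial segment of $e$ is true under an extension of $a$, so none excludes $k$ over $\sigma$.

By $(*)$, the response of $\Phi$ from some time $t'$ on lists a diagram $E$ that is finitely satisfiable in $\mathbf A$. By Lemma (4), $t(\sigma)\le t'$. Hence every literal of $E$ with no variable other than $v_0$ belongs to $q_k$. These literals form a type, so they form exactly $q_k$. Thus $q_k$ is finitely satisfiable in $\mathbf A$.

*Condition (6)a.* Suppose $\mathcal A$ satisfies none of the sentences. Then for every position $(\sigma,a)$ and every $k$, some position $(\tau,b)$ extending it excludes $k$ over $\sigma$. Such a position can be found by a search computable in $D$.

Let $(k_i)$ be a computable sequence in which every number occurs infinitely often. We build increasing positions $(\sigma^i,a^i)$, starting from any position. At stage $i$, first extend so as to exclude $k_i$ over $\sigma^i$. Then extend the assignment so that its domain includes $v_i$ and the variables of the $i$th atomic formula, and its range includes the element that $D$ names $v_i$. Finally append the $i$th atomic formula or its negation, whichever is true.

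The union $e$ of the $\sigma^i$ is an environment for $\mathcal A$ computable in $D$, hence admissible. By $(*)$ and Lemma (4), $t(\sigma^i)$ is eventually a constant $t^*$, and the response of $\Phi$ from $t^*$ on is an environment for a member of $\mathbf B$. The type of $v_0$ in this environment is some $q_k$. Choose $i$ with $k_i=k$ and $t(\sigma^i)=t^*$. Stage $i$ makes $\Phi$ play, at a time at least $t^*$, a literal in $v_0$ alone that is not in $q_k$. This is a contradiction. ■

In other words, a computable seeker that handles the computable self-centered sources can be replaced by one that handles every source with the same backgrounds that settles.

### 4.1 Stronger criteria

(9) THEOREM: Theorem (7) holds with $ef$ in place of $m$ if condition 3 is replaced by: *there is a computable class $\mathbf C$ such that every world of $\mathfrak A$ embeds in a member of $\mathbf C$.* It holds with $eq$ in place of $m$ if condition 3 is replaced by: *some computable class $\mathbf C$ contains every world of $\mathfrak A$.*

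*Proof:* For necessity, let $\mathbf C$ be the coordinator's background. Given $\mathcal A\in\mathbf A\in\mathfrak A$, play against $\langle\Psi_e,\mathbf A\rangle$, where $e$ is an admissible environment for $\mathcal A$. Under $ef$, the structure $\mathcal A$ embeds in a member of $\mathbf C$. Under $eq$, it belongs to $\mathbf C$.

For sufficiency under $eq$, use the echo with background $\mathbf C$.

Under $ef$, let $(p_j)$ list the types realized in $\mathbf C$, and put $\theta_j=\exists v_0\bigwedge p_j$. Every world of $\mathfrak A$ satisfies some $\theta_j$. Take $\Phi$ from Lemma (8), with background $\mathbf C\cup\{\mathcal C(p_j):j\in N\}$. If its partner settles on $\mathcal A$, then $\mathcal A$ embeds in a member of $\mathbf C$. Moreover $\Phi$ settles on some $\mathcal C(p_j)$ with $p_j$ realized in $\mathcal A$, and this structure embeds in $\mathcal A$. ■

(10) COROLLARY: Let $\mathfrak A$ be the family of backgrounds of a uniformly computable collection. Some computable agent is eq-universal for $\mathfrak A$. In particular, [Ago02, Theorem (17)] holds.

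*Proof:* The union of $\mathfrak A$ is a computable class. ■

For agents that hold a single world, we also obtain converses for arbitrary collections.

(11) COROLLARY: Let $\Sigma$ be any nonempty collection of self-centered agents, each with a one-world background.

1. $\Sigma$ is $ef_c$-tractable if and only if all these worlds embed in members of one computable class.
2. If $\mathcal L$ has a constant $c$, then $\Sigma$ is $m_c$-tractable if and only if some computable list of types includes the type of $c$ in each of these worlds.

*Proof:* In 1, necessity follows from Definition (1) and sufficiency from Theorem (9). In 2, the coordinator's diagram must contain the same variable-free literals as its partner's. So the type of $c$ in each world is realized in the coordinator's background. Conversely, a list $(p_j)$ as described gives the certificate $(\exists v_0\bigwedge p_j,\ p_j)_{j\in N}$. ■

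### 4.2 Two examples

(12) *Example:* In a ring with unit, the type of the constant $0$ depends only on the characteristic. These types form a computable list, which gives a certificate as in Corollary (11). So one computable agent is m-universal for the family of all classes of countable rings. The same holds for ordered fields, in the vocabulary of ordered rings, where a single type suffices.

However, the computable self-centered agents based on single ordered fields are not $ef_c$-tractable. Otherwise a computable list $(p_i)$ would include the type of every element of every computable ordered field. Start from $I_0=[1,2]$, and let $a/b$ be the midpoint of $I_i$, with $a,b$ positive integers. Choose a closed rational subinterval $I_{i+1}$ of positive length, strictly below $a/b$ if the literal $a<b\cdot v_0$ is in $p_i$, and strictly above $a/b$ otherwise. The intervals shrink to a computable real $r$. The ordered field $\mathbb Q(r)$ is computable, and the type of $r$ is not on the list.

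By Corollary (10), this $m_c$-tractable collection is not contained in any uniformly computable one.

The next example shows that a list of acceptable types is not enough without sentences that select among them.

(13) *Example:* Let $\mathcal L$ consist of unary predicates $P_0,P_1,\ldots$, and identify types with infinite binary sequences. A type is finitely satisfiable in $\mathcal A$ exactly when it lies in the closure of the set of realized types.

For $b\in\{0,1\}$, let $\mathfrak A_b$ consist of the backgrounds $\{\mathcal A\}$ such that $\mathcal A$ is computable and $b^\omega$ is finitely satisfiable in $\mathcal A$. A valid sentence paired with $b^\omega$ is a certificate for $\mathfrak A_b$. We claim that $\Sigma_c(\mathfrak A_0\cup\mathfrak A_1)$ is not $m_c$-tractable.

Suppose $(\theta_j,p_j)$ is a certificate for the union. For each binary string $w$, let $z_w$ extend $w$ by $z_w(|w|+j)=1-p_j(|w|+j)$. Let $\mathcal A$ have one element $a_w$ of type $z_w$ for each $w$. Then $\{\mathcal A\}\in\mathfrak A_0$, and $\mathcal A$ realizes no $p_j$. Some $\theta_j$ holds in $\mathcal A$, with witness $\bar a$ say.

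Let $\mathcal A_b$ be the substructure consisting of $\bar a$ and the elements $a_{b^n}$, $n\in N$. Then $\{\mathcal A_b\}\in\mathfrak A_b$, and $\mathcal A_b\models\theta_j$ because universal formulas pass to substructures. The only unrealized type finitely satisfiable in $\mathcal A_b$ is $b^\omega$. So $p_j=0^\omega$ and $p_j=1^\omega$, which is absurd.

## 5 Coordination of Non-uniform Classes

When can uniformity be omitted from Agostini's theorem with nothing put in its place? The answer depends only on the vocabulary.

(14) DEFINITION: $\mathcal L$ is *flat* if it is finite and has no function symbols. It is *monounary* if it consists of one unary function symbol and finitely many constants, possibly none. It is *tame* if it is flat or monounary, and *wild* otherwise.

(15) THEOREM:

1. The collection of all computable self-centered agents is $m_c$-tractable if and only if $\mathcal L$ is tame. In that case one computable agent is ef-universal for the family of all backgrounds.
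2. That collection is $eq_c$-tractable if and only if $\mathcal L$ is flat.
3. The least number of worlds held by an agent, computable or not, that m-coordinates with all self-centered agents is finite for flat $\mathcal L$, is $\aleph_0$ for monounary $\mathcal L$, and is $2^{\aleph_0}$ for wild $\mathcal L$. If $\mathcal L$ consists of $r$ relation symbols, it is $2^r+1$, and a computable ef-universal agent attains it.

We need one lemma for each side of the classification.

(16) LEMMA: If $\mathcal L$ is tame, there is a computable class $\mathbf C$ such that every countable structure embeds in a member of $\mathbf C$. If $\mathcal L$ is flat, $\mathbf C$ can be finite. If it also has no constants, $\mathbf C$ can have one member.

*Proof:* Let $G$ range over the structures generated by the constants. If there are no constants, take only $G=\emptyset$. For each $G$ we build a structure $\mathcal U_G$ that embeds every $\mathcal A$ whose constants generate a copy of $G$.

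Suppose $\mathcal L$ is flat, so that there are finitely many $G$. Put $U_0=G$. Obtain $U_{n+1}$ by adding one new point for each of the finitely many ways of extending $U_n$ by a point. No relation holds of a tuple containing two different new points. The union $\mathcal U_G$ is computable. We embed $\mathcal A$ one point at a time, starting from $G$. If a finite part has been embedded in $U_n$, one of the new points of $U_{n+1}$ is a suitable image for the next point.

Suppose $\mathcal L$ is monounary, with function symbol $f$. Each $G$ is obtained by treating the constants in turn. A constant either begins a new infinite ray, or begins a finite, possibly empty, path of new points that leads to an earlier point or back into itself. These finite descriptions give a uniformly computable list of all $G$.

Form the disjoint union of $G$, infinitely many cycles of each finite length, and infinitely many rays $(N,\mathrm{successor})$. Give every point infinitely many new preimages, do the same for the new points, and so on. The resulting $\mathcal U_G$ is computable uniformly in the description of $G$.

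Given $\mathcal A$, choose in each connected component disjoint from $G$ its cycle, or the forward orbit of one point if there is no cycle. Let $A_0$ be the union of these sets with $G$. Then $A_0$ embeds in the initial disjoint union. Every other point reaches $A_0$ after finitely many applications of $f$. Extend the embedding by induction on that number, sending the preimages of a point that lie outside $A_0$ injectively to new preimages of its image. ■

(17) LEMMA: If $\mathcal L$ is wild, there is a computable sequence of quantifier-free formulas $\delta_n(x)$ with the following property. For every $Z\subseteq N$ there is a structure $\mathcal A_Z$, with a $Z$-computable diagram, that satisfies $\forall x\,\delta_n(x)$ for $n\in Z$ and $\forall x\,\neg\delta_n(x)$ for $n\notin Z$.

*Proof:* Symbols and values not mentioned below are interpreted trivially.

If there are infinitely many relation symbols $R_n$, use one point and $\delta_n=R_n(x,\ldots,x)$. If there are infinitely many constants $c_n$, use two points and $\delta_n=(c_{n+1}\doteq c_0)$. In both cases the interpretation can be chosen according to $Z$.

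Otherwise there is a function symbol $f$, and one of three cases holds: there is a relation symbol $R$, there is a second function symbol $g$, or $f$ has arity at least two. Take the positive integers as domain, and let the term $u(x)=f(x,\ldots,x)$ denote $x+1$. According to the case, let $\pi(x)$ be
$$R(x,\ldots,x),\qquad g(x,\ldots,x)\doteq x,\qquad\text{or}\qquad f(x,u(x),\ldots,u(x))\doteq x.$$
In each case we are free to make $\pi$ define any set. Let it define the set of $k$ whose 2-adic valuation is $2i$ for some $i\in Z$.

Among any $4^{n+1}$ consecutive positive integers, exactly $2^{2n+1-l}$ have valuation $l$, for each $l\le 2n+1$, and exactly one has a larger valuation. So the number of them that satisfy $\pi$ is
$$\sum_{i\le n}Z(i)\,2^{2n+1-2i}+\varepsilon,\qquad\varepsilon\in\{0,1\},$$
where $Z(i)$ is the characteristic function of $Z$. Modulo $4$ this is $2Z(n)+\varepsilon$. Let $\delta_n(x)$ be the Boolean combination saying that the number of $j<4^{n+1}$ with $\pi(u^j(x))$ is $2$ or $3$ modulo $4$. ■

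*Proof of Theorem (15):* We use the following observation.

> $(\dagger)$ If an agent m-coordinates with an agent based on $\{\mathcal A\}$, then the world on which it settles satisfies every universal sentence true in $\mathcal A$.

Indeed, a counterexample would be witnessed by finitely many literals of its diagram, and these are satisfiable in $\mathcal A$. Recall also that each $\{\mathcal A\}$ is the background of a self-centered agent $\Psi_e$, which can be taken computable if $\mathcal A$ is.

*Part 1.* For tame $\mathcal L$, apply Lemma (16) and Theorem (9).

Let $\mathcal L$ be wild, and suppose a coordinator's background is listed by diagrams $D_i$. Put
$$Z_i=\{n: D_i\text{ makes }\delta_n(v_0)\text{ true}\}.$$
By $(\dagger)$ applied to $\mathcal A_Z$, every computable $Z$ equals some $Z_i$. If the $D_i$ were uniformly decidable, $\{i:i\notin Z_i\}$ would be a computable set missing from this list.

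*Part 2.* By Theorem (9), the question is whether the computable structures form a computable class. For wild $\mathcal L$, part 1 shows that they do not.

Let $\mathcal L$ be flat. There are finitely many atomic formulas in any finite set of variables. Given a program $i$ and one of the finitely many types $p$, put $\Gamma_0=p$. Once $\Gamma_n$ is defined, run the program on the atomic formulas in $v_0,\ldots,v_{n+1}$. If it halts on all of them, and its answers describe a satisfiable set of literals extending $\Gamma_n$, call that set $\Gamma_{n+1}$.

Let $n(t)$ be the index of the last set obtained by step $t$, arranged so that $n(0)=0$ and $n(t+1)\le n(t)+1$. Put a literal $\lambda(v_0,\ldots,v_t)$ into $\Gamma$ just when $\lambda(v_{n(0)},\ldots,v_{n(t)})\in\Gamma_{n(t)}$. Whether or not the chain stops, $\Gamma$ is complete and decidable uniformly in $(i,p)$. If the program decides a diagram of $\mathcal A$ that includes $p$, then $\mathcal M(\Gamma)\cong\mathcal A$. So the structures $\mathcal M(\Gamma)$ list all computable structures.

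Let $\mathcal L$ be monounary, and let $(\mathcal B_i)$ list a computable class. We build a computable $\mathcal A$ outside it. Call $x$ an *$i$-mark* if both $x$ and $f^{i+1}(x)$ have at least three preimages. The structure $\mathcal A$ has one fixed point, which interprets the constants, and a separate component for each $i$.

Component $i$ starts as a path $a_0\to\cdots\to a_{i+2}$, with three additional leaves mapped to each of $a_0$ and $a_{i+1}$. Lengthen the path by one point at each step, while searching $\mathcal B_i$ for an $i$-mark. Suppose the search first succeeds, with $x$, when the path ends at $a_l$. If $f^{l+1}(x)\ne f^l(x)$ in $\mathcal B_i$, put $f(a_l)=a_l$ and finish the component. In all other cases keep lengthening the path forever.

Every point receives its value under $f$ at a finite step, so $\mathcal A$ is computable. Its only $i$-mark is the point $a_0$ of component $i$. If $\mathcal B_i\cong\mathcal A$, then the search succeeds and the isomorphism sends $x$ to $a_0$. But exactly one of these two points satisfies $f^{l+1}(y)=f^l(y)$, a contradiction.

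*Part 3.* For tame $\mathcal L$, the proof of Theorem (9) uses the background $\mathbf C\cup\{\mathcal C(p_j):j\in N\}$, with $\mathbf C$ from Lemma (16). It is countable, and it is finite for flat $\mathcal L$, where there are only finitely many types.

If $\mathcal L$ consists of $r$ relation symbols, this background has one universal structure and the $2^r$ one-point structures. Conversely, each one-point structure is characterized by a universal sentence, so by $(\dagger)$ every coordinator holds all of them. To coordinate with a two-point world it needs a further world, in which $\neg(v_0\doteq v_1)$ is satisfiable.

For monounary $\mathcal L$, a cycle of length $n$, with the constants interpreted arbitrarily, satisfies the universal sentence "every point has least period $n$." By $(\dagger)$, infinitely many worlds are needed.

For wild $\mathcal L$, $(\dagger)$ and Lemma (17) require a different world for each $Z\subseteq N$. The echo, with all countable structures as background, attains $2^{\aleph_0}$. ■

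### 5.1 Coordination with an oracle

It remains to measure how far from tractable the wild vocabularies are. A set $X$ is *high* if $X'\ge_T\emptyset''$. It has *PA degree* if it computes a complete consistent extension of Peano arithmetic. We use the following theorem of Jockusch [Joc72]: there is a uniformly $X$-computable sequence of sets that includes every computable set if and only if $X$ is high or has PA degree.

(18) THEOREM: Let $\mathcal L$ be wild. An agent with $X$-computable ability and background that m-coordinates with all computable self-centered agents exists if and only if $X$ is high or has PA degree. In that case the echo, with a suitable $X$-computable background, eq-coordinates with all of them.

*Proof:* Given such an agent, the sets $Z_i$ from the proof of Theorem (15) are uniformly $X$-computable and include all computable sets. Jockusch's theorem applies.

Conversely, let $(Y_i)$ be a uniformly $X$-computable sequence including all computable sets, and let $(\alpha_n)$ list the atomic formulas. Build $\Gamma_i$ in order of $n$. Add $\alpha_n$ if $n\in Y_i$, and $\neg\alpha_n$ otherwise, unless this makes the finite set built so far unsatisfiable. In that case add the opposite literal.

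Each $\Gamma_i$ is complete by compactness, and the sequence is uniformly $X$-computable. Every computable diagram $D$ occurs among the $\Gamma_i$, since $\{n:\alpha_n\in D\}$ is some $Y_i$. So the $X$-computable class $\{\mathcal M(\Gamma_i):i\in N\}$ contains every computable structure. Use it as the background of the echo. ■

## 6 Related Work

The closest result is [Ago02, Theorem (17)], and we know of no earlier converse to it or classification of vocabularies for it. Our proofs do not use its proof, which also asserts that the coordinator is self-centered. That cannot always be arranged. In the setting of Example (5), consider the agents based on $\{\mathcal O_b\}$ that say $v_0\doteq v_0$ for $t$ steps and then recite $e^b$. A self-centered coordinator that hears only $v_0\doteq v_0$ must eventually commit itself on $P(v_0)$, and so it fails against one of them.

Coordination in the limit was introduced for binary moves by Montagna and Osherson [MO99], and a first-order extension appears in [AdJM00]. Case, Jain, Montagna, Simi and Sorbi [CJM+05] give normal forms for the classes learnable by total computable coordinators in the binary game. That game has no backgrounds, so the question studied here does not arise in it.

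Several of our tools are borrowed. Lemma (8) is a form of Gold's identification by enumeration [Gol67]. The necessity argument in Theorem (7) adapts the locking sequences of Blum and Blum [BB75], and Example (13) is an analogue of the non-union theorem found there. The link between learning in the limit and $\Sigma_2$ conditions is due to Martin and Osherson [MO98] and, for learning isomorphism types, to Bazhenov, Fokina and San Mauro [BFS20]. A coordinator need not identify the source's world and announces no conjectures. What Theorem (7) adds is that its behavior can nevertheless be reduced to selecting one finitely satisfiable type.

The universal structures of Lemma (16) are classical; for the relational case compare Rado [Rad64]. The coding in Lemma (17) is a Toeplitz sequence in the sense of [JK69]. Listings of computable structures up to isomorphism are studied in [GK02]. The listing used for flat vocabularies is folklore, and the diagonal argument beside it is of a standard kind. The degree-theoretic content of Theorem (18) is Jockusch's.

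## 7 Summary and Future Work

For collections specified by their backgrounds, we have characterized tractability under three criteria of success. Uniformity can be removed from Agostini's theorem exactly for the tame vocabularies. For the wild ones, removing it costs an oracle that is high or has PA degree.

Two problems remain. An arbitrary subcollection of $\Sigma(\mathfrak A)$ may be tractable when $\Sigma(\mathfrak A)$ is not, because its members may disclose information through the order of their moves. We have given converses for such subcollections only in Corollary (11). Also, our coordinator chooses its own background, as in [Ago02]. We have not characterized tractability when that background is prescribed in advance, for instance when it must consist of infinite models of a given theory.

---

¹ The notation for tails in [Ago02] removes at least one move. Allowing $t=0$ is necessary if a self-centered agent that never repeats a literal is to coordinate with anyone.
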